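# From contiguous approximations to Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiparametric model can often be approximated so closely by parametric models that the two are contiguous. Suppose that the densities are bounded above and below, that uniform approximation to this accuracy is achieved by linear families with $O(n^{1-\varepsilon})$ parameters, and that the density can be estimated in supremum norm at a polynomial rate faster than $n^{-1/4}$. We prove that the model is then globally asymptotically equivalent, in Le Cam's sense, to Gaussian white noise. The sample space is arbitrary. It follows that the cure model with a linear hazard, and the Aalen, Cox and gamma frailty models, are equivalent to white noise when their time-varying coefficients have Hölder exponent $s>1/2$. This holds for any distribution of bounded covariates, without identifiability or sufficient follow-up. For the linear hazard models, $s>1/2$ is also necessary. The general theorem fails with $n\log^2 n$ parameters, and it fails if the approximation condition is replaced by a polynomial bound on covering numbers. The proof embeds each observation in a Wright–Fisher diffusion.

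## 1. Introduction

In the mixture cure model with a linear hazard, an individual with covariates $x$ and $z$ survives beyond time $t$ with probability
$$
S(t\mid x,z)=1-\pi(x'\gamma)+\pi(x'\gamma)\exp\{-z'B(t)\},\qquad B(t)=\int_0^t\beta(u)\,\mathrm du. \tag{1.1}
$$
Here $\pi$ is the logistic function, and $\pi\equiv1$ gives the model of Aalen (1980). Stoltenberg (2020) studied (1.1) by treating $\beta$ as constant on each of $K$ windows, doing parametric asymptotics, and returning to the true model by contiguity. The method comes from Mykland and Zhang (2009), and Lee et al. (2025) develop it for general semiparametric models.

Parametric limit theory holds for fixed $K$, while contiguity forces $K$ to grow at a definite speed. One would therefore like to know when a model with contiguous parametric approximations really is Gaussian in the limit. The strongest form of this question concerns all decision problems at once, including estimation of $\beta$, confidence bands and tests of fit.

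Let $\mathcal F$ be a family of densities with respect to a probability measure $\mu$. Write $\mathcal E_n$ for the experiment of $n$ independent observations from $f\in\mathcal F$. Write $\mathcal W_n$ for the experiment in which one observes
$$
Y(u)=2\sqrt n\int u\sqrt f\,\mathrm d\mu+W(u),\qquad u\in L_2(\mu), \tag{1.2}
$$
where $W$ is centred Gaussian with covariance $\int uv\,\mathrm d\mu$. We ask when the Le Cam distance $\Delta(\mathcal E_n,\mathcal W_n)$ tends to zero.

Le Cam (1985) obtained global Gaussian approximations under finite-dimensionality conditions. Nussbaum (1996) proved equivalence for Hölder densities on the unit interval with exponent $s>1/2$, and Brown and Zhang (1998) showed that it fails at $s=1/2$. Constructive versions and rates are due to Carter (2002), Brown et al. (2004) and Ray and Schmidt-Hieber (2018). Grama and Nussbaum (2002) and Jähnisch and Nussbaum (2003) treat observations that are not identically distributed. The nonparametric proofs rest on dividing an interval into cells. For regression with errors that are already Gaussian there are multivariate results, see Reiß (2008) and Jirak et al. (2026). We know of no published equivalence theorem for censored regression models such as (1.1).

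In this paper we prove equivalence on an arbitrary sample space. Smoothness is replaced by the condition behind the contiguity method: the model can be approximated to accuracy $n^{-1/2}$ with fewer parameters than observations. The proof uses no division of the sample space into small cells. It borrows three ideas: martingale embeddings from Eldan et al. (2020), triangular orthogonalisation from Reiß (2008), and localisation by a preliminary sample from Nussbaum (1996).

Section 2 recalls how experiments are compared. Section 3 states the assumptions and proves a finite-sample bound for local models. Section 4 contains the main result, Theorem 4.2, and shows that its approximation condition is nearly sharp. Survival models are treated in Section 5. Two lemmas are proved in the appendices.

## 2. Comparing experiments

### 2.1. The classical setting

For two experiments with the same parameter set, let
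$$
\Delta(\mathcal E,\mathcal E')=\sup|R(\mathcal E)-R(\mathcal E')|.
$$
Here $R$ is the minimal Bayes risk, and the supremum is over finitely supported priors, finite action spaces and losses with values in $[0,1]$. By the randomisation criterion, this is the usual Le Cam distance: each experiment can be reproduced from the other with total variation error at most $\Delta$, uniformly in the parameter. See Le Cam (1986, Ch. 2) or Torgersen (1991, Ch. 6).

Reduction to a sufficient statistic leaves $R$ unchanged. If the two experiments share a sample space, their Bayes risks differ by at most the prior mean of the total variation distance between corresponding laws.

### 2.2. A preliminary sample is present

We write $\mathcal D\otimes\mathcal E$ for independent observation of two experiments. By sufficiency, $\mathcal W_m\otimes\mathcal W_n$ is equivalent to $\mathcal W_{m+n}$. The following is a version of Nussbaum's localisation argument.

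**Lemma 2.1.** *Suppose that $\mathcal D$ provides a confidence set $\widehat U$ with coverage at least $1-\alpha$ at every parameter value. Suppose also that the restrictions of $\mathcal E$ and $\mathcal E'$ to any possible value of $\widehat U$ are at distance at most $\eta$. Then $\Delta(\mathcal D\otimes\mathcal E,\mathcal D\otimes\mathcal E')\le\alpha+\eta$.*

*Proof.* The Bayes risk in a product is the expected Bayes risk in the second factor, with the posterior from the first factor as prior. Discard the posterior mass outside $\widehat U$. This lowers each of the two risks by an amount between zero and the discarded mass, whose expectation is at most $\alpha$. The remaining risks differ by at most $\eta$. $\square$

## 3. The true model and an approximation

Let $\|\cdot\|_\infty$ be the essential supremum norm. The Kolmogorov widths of a class $\mathcal G$ of bounded functions are
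$$
d_k(\mathcal G)=\inf_{\dim V\le k}\ \sup_{g\in\mathcal G}\ \inf_{v\in V}\|g-v\|_\infty,\qquad k=0,1,\ldots,
$$
where $V$ ranges over linear spaces of bounded functions. In particular, $d_0(\mathcal G)=\sup_g\|g\|_\infty$. We impose the following conditions on $\mathcal F$.

**Assumption 1.** There is a $c>0$ such that $c\le f\le1/c$ for all $f\in\mathcal F$.

**Assumption 2.** For some $\sigma>1/2$, $d_k(\mathcal F)=O(k^{-\sigma})$.

**Assumption 3.** For some $a>1/4$, there are estimators in $\mathcal E_n$ with $\sup_f\mathrm E_f\|\widehat f_n-f\|_\infty=O(n^{-a})$.

Assumption 2 is equivalent to the existence, for some $\varepsilon>0$, of linear spaces of dimension $O(n^{1-\varepsilon})$ that approximate every $f$ within $O(n^{-1/2})$. After normalisation, such an approximant has $\chi^2$-divergence $O(1/n)$ from $f$ in both directions, so the two product measures are mutually contiguous.

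Constants $C$ may change from line to line. A prime denotes a transpose or an adjoint.

### 3.1. The local model

Let $P$ be a probability measure, and let $\mathcal G$ be a class of functions with $Pg=0$ and $\|g\|_\infty\le1/2$. In the experiment $\mathcal E_n(\mathcal G)$ we observe $n$ independent draws from $(1+g)\,\mathrm dP$. In $\mathcal W_n(\mathcal G)$ we observe white noise on $L_2(P)$ shifted by $\sqrt n\,g$.

To compare the two, we must control how an empirical covariance differs from its mean. The next lemma does this without any bound on individual leverages.

Let $(\Omega,Q)$ be a finite probability space whose points have positive mass. Let $\Pi$ be a prior giving positive mass to each member of a finite set $\mathcal H$ of functions on $\Omega$, and let $H\subset L_2(Q)$ be their span. Define $\phi_\omega\in H$ by $\phi_\omega'h=h(\omega)$ for $h\in H$. Then $\int\phi_\omega\phi_\omega'\,\mathrm dQ=I$.

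**Lemma 3.1.** *Let $n\ge2$, $L=\lceil2\log_2n\rceil$ and $D=\sum_{k\ge0}d_k(\mathcal H)^2$. There are an orthogonal projection $J$ on $H$ and linear maps $A_\omega$ on $JH$, with $A_\omega=0$ when $\phi_\omega=0$, such that*
$$
A_\omega+A_\omega'=(J\phi_\omega)(J\phi_\omega)', \tag{3.1}
$$
$$
n\int\|h-Jh\|^2\,\mathrm d\Pi(h)\le D,\qquad \iint\|A_\omega Jh\|^2\,\mathrm dQ(\omega)\,\mathrm d\Pi(h)\le24LD, \tag{3.2}
$$
*and, for all $u\in JH$ and all functions $b$ on $\Omega$,*
$$
\Big\|\int b(\omega)A_\omega u\,\mathrm dQ(\omega)\Big\|^2\le L\|b\|_\infty^2\|u\|^2. \tag{3.3}
$$

*Proof.* See Appendix A. $\square$

### 3.2. A finite-sample result

**Theorem 3.2.** *There is a universal constant $C$ such that, for $n\ge2$ and $r=d_0(\mathcal G)\le1/2$,*
$$
\Delta\{\mathcal E_n(\mathcal G),\mathcal W_n(\mathcal G)\}^2\le C\Big\{(\log n)^2\sum_{k\ge0}d_k(\mathcal G)^2+nr^4\log n\Big\}. \tag{3.4}
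$$

*Proof.* Fix a finitely supported prior $\Pi$, and replace $\mathcal G$ by its support. We realise both experiments on one probability space, in a way that depends on $\Pi$, and bound the prior mean of their total variation distance.

*Step 1: a finite sample space.* Take increasing finite partitions that generate the $\sigma$-field of the functions in $\mathcal G$, and replace each $g$ by its conditional expectation. This does not increase any width. The conditional expectations converge in $L_2(P)$, so for fixed $n$ both experiments converge in total variation. By sufficiency, we may thus assume that the sample space $\mathcal X$ is finite and that $P$ has full support.

Set $\Omega=\mathcal X^2$ and $Q=P\otimes P$. To each $g$ associate
$$
h(x,y)=\{g(x)-g(y)\}/\sqrt2.
$$
The map $g\mapsto h$ is a linear isometry on functions with $Pg=0$. For every probability measure $p$ on $\mathcal X$,
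$$
\mathrm{Cov}_p(g_1,g_2)=\int h_1h_2\,\mathrm d(p\otimes p).
$$
Apply Lemma 3.1 to the functions $h$. Then $D\le2\sum_kd_k(\mathcal G)^2$ and $\|h\|^2\le\min(r^2,D)$. Both $\phi_\omega$ and $A_\omega$ vanish on the diagonal of $\mathcal X^2$.

*Step 2: the embedding.* Let $p_t$ be the Wright–Fisher diffusion without mutation, started at $P$ (Ethier and Kurtz, 1986, Ch. 10). This is a continuous martingale with values in the probability measures on $\mathcal X$, and
$$
\mathrm d\langle p(g_1),p(g_2)\rangle_t=\mathrm{Cov}_{p_t}(g_1,g_2)\,\mathrm dt.
$$
Itô's formula gives
$$
\mathrm E\,p_t(x)p_t(y)=e^{-t}P(x)P(y),\qquad x\ne y.
$$
Hence $p_\infty$ is a point mass at some $X$, and $X\sim P$ by the martingale property.

Take independent copies $p^1,\ldots,p^n$, with terminal points $X_1,\ldots,X_n$. Let $\mathbb P_g$ have density $\prod_i\{1+g(X_i)\}$ with respect to the underlying measure. The $X_i$ are sufficient for $(\mathbb P_g)$, so this family is equivalent to $\mathcal E_n(\mathcal G)$.

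Under $\mathbb P_g$, the diffusions remain independent and identically distributed. Each has density $1+p_t(g)\in[1-r,1+r]$ up to time $t$. Therefore, off the diagonal,
$$
\mathrm E_g(p_t\otimes p_t)=e^{-t}(1+b_{g,t})\,Q,\qquad\|b_{g,t}\|_\infty\le r. \tag{3.5}
$$

Define an $H$-valued martingale $M$ by $h'M_t=\sum_ip_t^i(g)$, and put $n_t=ne^{-t}$. Its quadratic variation is
$$
\mathrm d\langle M\rangle_t=\sum_{i=1}^n\int\phi_\omega\phi_\omega'\,\mathrm d(p^i_t\otimes p^i_t)\,\mathrm dt.
$$
By (3.5),
$$
\mathrm E_g\,\mathrm d\langle u'M\rangle_t\le(1+r)\,n_t\|u\|^2\,\mathrm dt,\qquad u\in H. \tag{3.6}
$$

*Step 3: a Gaussian martingale.* Set
$$
\bar A_t=\frac1{n_t}\sum_{i=1}^n\int A_\omega\,\mathrm d(p_t^i\otimes p_t^i)-\int A_\omega\,\mathrm dQ.
$$
By (3.1), $\mathrm d\langle JM\rangle_t=n_t(I+\bar A_t+\bar A_t')\,\mathrm dt$ on $JH$. We complete the square by adding noise. Let $\widetilde B$ be an independent standard Brownian motion in $JH$. Then
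$$
JM_t+\int_0^t\sqrt{n_v}\,\bar A_v'\,\mathrm d\widetilde B_v \tag{3.7}
$$
has quadratic variation $\int_0^tn_v(I+\bar A_v)'(I+\bar A_v)\,\mathrm dv$.

A continuous martingale with quadratic variation $\int\Gamma\Gamma'\,\mathrm dv$, where $\Gamma$ is predictable, equals $\int\Gamma\,\mathrm dB$ for a Brownian motion $B$ on a standard extension of the probability space (Ikeda and Watanabe, 1989, Theorem II.7.1′). No invertibility of $\Gamma$ is required. Thus (3.7) equals $\int_0^t\sqrt{n_v}(I+\bar A_v)'\,\mathrm dB_v$.

Extend $B$ to a standard Brownian motion in $H$ by adding independent coordinates, and put $Z_t=\int_0^t\sqrt{n_v}\,\mathrm dB_v$. For $u\in JH$,
$$
u'(M_t-Z_t)=\int_0^t\sqrt{n_v}\,(\bar A_vu)'(\mathrm dB_v-\mathrm d\widetilde B_v),
$$
and consequently
$$
\mathrm d\langle u'(M-Z)\rangle_t\le4n_t\|\bar A_tu\|^2\,\mathrm dt. \tag{3.8}
$$

Under the underlying measure, $Z_\infty\sim\mathrm N(0,nI)$. Let $\mathbb Q_g$ have density $\exp(h'Z_\infty-n\|h\|^2/2)$. The statistic $Z_\infty/\sqrt n$ is sufficient for $(\mathbb Q_g)$ and has law $\mathrm N(\sqrt n\,h,I)$. This family is therefore equivalent to $\mathcal W_n(\mathcal G)$.

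*Step 4: the coupling error.* Let $u\in JH$ and $\zeta=\int A_\omega u\,\mathrm d(p_t\otimes p_t)$. By (3.5) and Jensen's inequality,
$$
\mathrm E_g\zeta=e^{-t}\int(1+b_{g,t})A_\omega u\,\mathrm dQ,\qquad
\mathrm E_g\|\zeta\|^2\le e^{-t}(1+r)\int\|A_\omega u\|^2\,\mathrm dQ.
$$
Split $\mathrm E_g\|\bar A_tu\|^2$ into variance and squared mean. Independence and (3.3) give
$$
n_t\,\mathrm E_g\|\bar A_tu\|^2\le(1+r)\int\|A_\omega u\|^2\,\mathrm dQ+n_tLr^2\|u\|^2. \tag{3.9}
$$

Write $h=Jh+(h-Jh)$. For $Jh$ and $t\le\log n$, we use (3.8), (3.9) and (3.2). For the other contributions we use
$$
\mathrm E_g\,\mathrm d\langle u'(M-Z)\rangle_t\le5n_t\|u\|^2\,\mathrm dt,
$$
which follows from (3.6). The component $Jh$ then contributes at most $5\|h\|^2\le5D$ after time $\log n$. By (3.2), the component $h-Jh$ contributes at most $5D$ on average over $\Pi$. Altogether,
$$
\int\mathrm E_g\langle h'(M-Z)\rangle_\infty\,\mathrm d\Pi(g)\le C(LD\log n+Lnr^4). \tag{3.10}
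$$

*Step 5: the likelihood ratios.* The density process of $\mathbb P_g$ is $\prod_i\{1+p^i_t(g)\}$. It is the stochastic exponential of
$$
N_t=\sum_{i=1}^n\int_0^t\frac{\mathrm dp_v^i(g)}{1+p_v^i(g)}.
$$
The density process of $\mathbb Q_g$ is the stochastic exponential of $h'Z$. All the quadratic variations are integrable, so Girsanov's theorem gives
$$
\mathrm{KL}(\mathbb P_g,\mathbb Q_g)=\tfrac12\,\mathrm E_g\langle N-h'Z\rangle_\infty.
$$
Since $|p^i_t(g)|\le r\le1/2$, we have $\langle N-h'M\rangle_\infty\le4r^2\langle h'M\rangle_\infty$. By (3.6), the $\mathbb P_g$-expectation of the right side is at most $6nr^4$. Together with (3.10), this bounds $\int\mathrm{KL}(\mathbb P_g,\mathbb Q_g)\,\mathrm d\Pi$ by the right side of (3.4). Pinsker's and Jensen's inequalities complete the proof. $\square$

## 4. Shrinking neighbourhoods

### 4.1. Neighbourhoods in supremum norm

Define
$$
\rho_n(r)=\big\{r^{1-1/(2\sigma)}+\sqrt n\,r^2\big\}\log n.
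$$

**Lemma 4.1.** *Under Assumptions 1 and 2, the restrictions of $\mathcal E_n$ and $\mathcal W_n$ to any $U\subset\mathcal F$ of supremum norm diameter at most $r\le c/2$ are at distance at most $C\rho_n(r)$.*

*Proof.* Choose $f_0\in U$. Put $\mathrm dP=f_0\,\mathrm d\mu$ and $\mathcal G=\{f/f_0-1:f\in U\}$. Then $d_k(\mathcal G)\le r/c$ and $d_{k+1}(\mathcal G)\le d_k(\mathcal F)/c$, so
$$
\sum_kd_k(\mathcal G)^2\le Cr^{2-1/\sigma}.
$$
The restriction of $\mathcal E_n$ is $\mathcal E_n(\mathcal G)$, to which Theorem 3.2 applies.

The experiment $\mathcal W_n(\mathcal G)$ is equivalent to white noise on $L_2(\mu)$ shifted by $\sqrt n(f-f_0)/\sqrt{f_0}$. After subtracting a known function, (1.2) has shift $2\sqrt n(\sqrt f-\sqrt{f_0})$. The two shifts differ by $\sqrt n(\sqrt f-\sqrt{f_0})^2/\sqrt{f_0}$, whose norm is at most $C\sqrt n\,r^2$. This also bounds the total variation distance between the two Gaussian laws. $\square$

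### 4.2. Shifting back to the full model

**Theorem 4.2.** *Under Assumptions 1–3, on any sample space,*
$$
\Delta(\mathcal E_n,\mathcal W_n)\to0.
$$
*If both $\mathcal E_n$ and $\mathcal W_n$ admit estimators with $\sup_f\Pr_f(\|\widehat f_n-f\|_\infty>n^{-a})=O(1/n)$, then $\Delta(\mathcal E_n,\mathcal W_n)=O\{\rho_n(n^{-a})+1/n\}$.*

*Proof.* Put $n_1=\lceil n/2\rceil$, and choose $a_1\in(1/4,a)$. By Markov's inequality, the ball of radius $n^{-a_1}$ around $\widehat f_{n_1}$ has coverage $1-O(n^{a_1-a})$. Lemmas 2.1 and 4.1 give an $\varepsilon>0$ such that
$$
\Delta(\mathcal E_n,\ \mathcal E_{n_1}\otimes\mathcal W_{n-n_1})\le Cn^{-\varepsilon}. \tag{4.1}
$$

Fix a large integer $m$. Apply (4.1) to $\mathcal E_{n_1}$, and continue halving until the number $m'$ of remaining observations lies in $[m,2m)$. By Lemma 2.1, a common independent factor does not increase $\Delta$. The errors are bounded by a geometric series, so
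$$
\Delta(\mathcal E_n,\ \mathcal E_{m'}\otimes\mathcal W_{n-m'})\le Cm^{-\varepsilon}.
$$

It remains to replace $\mathcal E_{m'}$. By Assumptions 1 and 2, $\{\sqrt f:f\in\mathcal F\}$ is totally bounded in $L_2(\mu)$. Take a finite $\eta$-net $\{\sqrt{f_j}\}$ in this set, and choose the element that maximises $Y(\sqrt{f_j})$ in $\mathcal W_{n-m'}$. It lies within $2\eta$ of $\sqrt f$ with probability tending to one, uniformly in $f$. On a ball of this radius, both $\mathcal E_{m'}$ and $\mathcal W_{m'}$ are within $C\sqrt m\,\eta$ of the experiment with no data. Lemma 2.1 yields
$$
\limsup_n\Delta(\mathcal E_n,\mathcal W_n)\le Cm^{-\varepsilon}+C\sqrt m\,\eta.
$$
Let $\eta\to0$, and then $m\to\infty$.

For the second statement, use the estimator from $\mathcal E_{n_1}$ to replace $\mathcal E_{n-n_1}$ by $\mathcal W_{n-n_1}$. Then use the estimator from $\mathcal W_{n-n_1}$ to replace $\mathcal E_{n_1}$ by $\mathcal W_{n_1}$. By Lemmas 2.1 and 4.1, each step costs $O\{\rho_n(n^{-a})+1/n\}$. $\square$

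*Remark 4.3.* The approximating spaces need not come from a partition. Consider densities on $[0,1]^d$ that satisfy Assumption 1 and have mixed Hölder smoothness $s\le1$, so that the Haar component at resolution $(l_1,\ldots,l_d)$ is bounded by $C2^{-s(l_1+\cdots+l_d)}$. Keeping the components with $\sum l_i\le m$ uses $O(2^mm^{d-1})$ functions and leaves an error $O(2^{-sm}m^{d-1})$. By Bernstein's inequality, the empirical version attains the supremum norm rate $n^{-s/(2s+1)}$ up to logarithms. Thus $s>1/2$ gives equivalence in every dimension.

### 4.3. Entropy is not enough

For Hölder balls on an interval, the threshold for equivalence is also the threshold for the Donsker property. One might therefore expect an entropy condition to do the work of Assumption 2. It does not.

**Proposition 4.4.** *There is a family $\mathcal F$ satisfying Assumptions 1 and 3, with $d_k(\mathcal F)=O(k^{-1/2}\log k)$ and supremum norm covering numbers $O(\eta^{-3})$ at radius $\eta$, for which $\Delta(\mathcal E_n,\mathcal W_n)\not\to0$.*

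*Proof.* Let $w_j$ be the Walsh functions on $[0,1]$. For $m\ge8$ and $2^m\le j<2^{m+1}$, put
$$
f_j=1+m2^{-m/2}w_j.
$$
Assumption 1 and the bounds on widths and covering numbers are immediate. For Assumption 3, estimate the coefficients of $w_1,\ldots,w_n$ and keep only the largest in absolute value. Hoeffding's inequality gives a supremum norm risk of $O(n^{-1/2}\log n)$.

Let $M=2^m$ and $n=\lfloor M/m^2\rfloor$, and put the uniform prior on $\{M,\ldots,2M-1\}$. The actions are the subsets of this block of the form
$$
A(x_1,\ldots,x_n)=\Big\{j:\sum_iw_j(x_i)>0\Big\}.
$$
There are at most $(2M)^n=e^{o(M)}$ of them. Let the gain be $c_j(A)=I\{j\in A\}-|A|/M$, which lies in $[-1,1]$. In $\mathcal E_n$, the action $A(X_1,\ldots,X_n)$ has expected gain tending to $\Phi(1)-1/2$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function.

In $\mathcal W_n$, the shift under $f_j$ is a constant common to the block, plus $\vartheta w_j$ with $\vartheta\to1$. The largest Bayes gain is therefore
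$$
\mathrm E\max_AM^{-1}\sum_jc_j(A)\Lambda_j,\qquad\Lambda_j=\exp(\vartheta\xi_j-\vartheta^2/2),
$$
where the $\xi_j$ are independent standard normals. Truncate $\Lambda_j$ at a level $b$. Since $\sum_jc_j(A)=0$, the maximal inequality for bounded independent variables bounds this gain by
$$
b\{n\log(2M)/M\}^{1/2}+\mathrm E(\Lambda_j-b)_+.
$$
This tends to zero when first $m\to\infty$ and then $b\to\infty$. $\square$

## 5. Linear hazards and cure models

We observe independent copies of $(T,\delta,V)$. The covariate $V$ has an arbitrary distribution $\nu$, while $T=T^*\wedge T^c$ and $\delta=I\{T^*\le T^c\}$. The censoring time $T^c$ takes values in $(0,1]$ and is independent of $T^*$ given $V$. We assume that $G(t\mid v)=\Pr(T^c\ge t\mid V=v)$ is bounded away from zero for $t\le1$. The law of $(T^c,V)$ is fixed and is not part of the parameter.

Suppose that $T^*$ has conditional density $\Psi\{v,\xi(t)\}$ on $[0,1]$, where:

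* the unknown curve $\xi$ takes values in a compact set $\Xi\subset\mathbb R^N$, and $\|\xi(t)-\xi(u)\|\le C|t-u|^s$ for a fixed $C$ and $s\in(0,1]$;
* the known function $\Psi$ is measurable in $v$, holomorphic in $\xi$ on a fixed complex neighbourhood of $\Xi$, and uniformly bounded there;
* both $\Psi(v,\xi)$, for $\xi\in\Xi$, and $S(1\mid v)=1-\int_0^1\Psi\{v,\xi(t)\}\,\mathrm dt$ are uniformly bounded away from zero.

Model (1.1), with bounded covariates and parameters and with $z'\beta(t)$ bounded away from zero, is the case
$$
\xi(t)=(\gamma,\beta(t),B(t)),\qquad\Psi=\pi(x'\gamma)\,z'\beta(t)\,e^{-z'B(t)}.
$$
The Aalen, Cox, gamma frailty and logistic–Cox cure models have the same form. Different curves may give the same law, and susceptible individuals may fail after time $1$.

Let $\mu$ be the law of $(T,\delta,V)$ when $T^*$ is standard exponential. The densities are then
$$
f(t,\delta,v)=e^t\big[\delta\,\Psi\{v,\xi(t)\}+(1-\delta)S(t\mid v)\big]. \tag{5.1}
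$$

The next lemma takes the place of an identifiability condition.

**Lemma 5.1.** *There are finitely many bounded functions $\psi_j$ such that, with $m_j(\xi)=\int\psi_j(v)\Psi(v,\xi)\,\mathrm d\nu(v)$,*
$$
\|\Psi(\cdot,\xi)-\Psi(\cdot,\widetilde\xi)\|_\infty\le C\max_j|m_j(\xi)-m_j(\widetilde\xi)|,\qquad\xi,\widetilde\xi\in\Xi.
$$
*The same holds for $\sqrt\Psi$, possibly with other functions $\psi_j$.*

*Proof.* See Appendix B. $\square$

**Theorem 5.2.** *If $s>1/2$, the survival experiment is asymptotically equivalent to the white noise experiment (1.2), with $f$ as in (5.1). Moreover, $\Delta(\mathcal E_n,\mathcal W_n)=O(n^{-\kappa})$ for every $\kappa<(2s-1)/(4s+2)$.*

*Proof.* Assumption 1 is clear from (5.1).

For Assumption 2, divide $[0,1]$ into $K$ equal windows $W_l$ and hold $\xi$ constant on each. This changes $\Psi\{v,\xi(t)\}$ by $O(K^{-s})$. Fix an integer $q$, and cover $\Xi$ by $O(K^{sN/q})$ balls of radius $K^{-s/q}$. By Taylor's formula, each $\Psi(\cdot,\xi)$ is within $O(K^{-s})$ of the span of the $\xi$-derivatives of order less than $q$ at the centres. Since (5.1) is affine in the density of $T^*$, a space of dimension $O(K^{1+sN/q})$ approximates every $f$ within $O(K^{-s})$. As $q$ is arbitrary, Assumption 2 holds for every $\sigma\in(1/2,s)$.

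To construct estimators, take $K\asymp n^{1/(2s+1)}$ and set
$$
\widehat m_{jl}=\frac Kn\sum_{i=1}^n\frac{\delta_i\psi_j(V_i)I\{T_i\in W_l\}}{G(T_i\mid V_i)}.
$$
Its mean is the average of $m_j\{\xi(t)\}$ over $W_l$. By Bernstein's inequality, with probability $1-O(1/n)$,
$$
\max_{j,l}\sup_{t\in W_l}|\widehat m_{jl}-m_j\{\xi(t)\}|\le Cn^{-s/(2s+1)}\sqrt{\log n}.
$$
On $W_l$, choose $\widehat\xi\in\Xi$ to minimise $\max_j|\widehat m_{jl}-m_j(\widehat\xi)|$, and insert the result in (5.1). By Lemma 5.1, this bounded estimator of $f$ satisfies the same bound in supremum norm. In particular Assumption 3 holds, because $s/(2s+1)>1/4$.

In $\mathcal W_n$, use the functions $\psi_j$ belonging to $\sqrt\Psi$, and replace $\widehat m_{jl}$ by $Y(u_{jl})/(2\sqrt n)$, where
$$
u_{jl}=K\delta\,\psi_j(v)I\{t\in W_l\}e^{t/2}/G(t\mid v).
$$
This statistic is normal with variance $O(K/n)$. Its mean is the average of $\int\psi_j\sqrt\Psi\,\mathrm d\nu$ over $W_l$, so the same argument applies.

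Theorem 4.2 now gives the result, on letting $a\uparrow s/(2s+1)$ and $\sigma\uparrow s$. $\square$

The exponent $(2s-1)/(4s+2)$ is the one found by Ray and Schmidt-Hieber (2018) for densities on an interval. The following converse adapts the argument of Brown and Zhang (1998).

**Theorem 5.3.** *Consider model (1.1), or Aalen's model, under the conditions above and with an intercept in $z$. Suppose that the parameter set contains a point together with all perturbations of its intercept function that are sufficiently small in Hölder norm of order $s$. If $s\le1/2$, then $\liminf_n\Delta(\mathcal E_n,\mathcal W_n)>0$.*

*Proof.* Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $\int\chi=0$. Take $K=Mn$, for a large fixed integer $M$, and $\eta=c_0K^{-1/2}$. Add
$$
\eta\sum_{l=1}^K\epsilon_l\,\chi(Kt-l+1)
$$
to the intercept function, with independent uniform signs $\epsilon_l$. This is permitted if $c_0$ is small. The statistician chooses signs $a_l$, and wins if $\sum_la_l\epsilon_l>0$. The constants below do not depend on $M$.

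The function $B$ is unchanged at the endpoints of the windows. Hence, for $t\in W_l$, the density (5.1) depends on $\epsilon_l$ alone, and its two values have ratio $1+O(\eta)$.

In $\mathcal E_n$, the signs are therefore independent under the posterior. The posterior mean of $\epsilon_l$ is at most $C\eta n_l$ in absolute value, where $n_l$ counts the observations in $W_l$. These bounds sum to $C\eta n\le C\sqrt K/M$. By the Berry–Esseen theorem, every action wins with posterior probability at most $1/2+C/M+o(1)$.

In $\mathcal W_n$, the windows give independent observations. The two possible shifts in a window are at distance at least $c_1\eta\sqrt{n/K}$, as is seen from the part $\delta=1$ of (5.1). Each sign can thus be guessed correctly with probability at least $1/2+c_2(KM)^{-1/2}$, independently of the others. By the central limit theorem, these guesses win with probability at least $1/2+c_3/\sqrt M+o(1)$.

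For large $M$, we have $c_3/\sqrt M>C/M$, which proves the claim. $\square$

## 6. Concluding remarks

Theorem 4.2 supports the contiguity method at the level of experiments. Under its assumptions, every risk attainable in white noise with a bounded loss is asymptotically attainable from the data, and conversely. It does not assert that a particular estimator, such as a sieve maximum likelihood estimator, is asymptotically normal.

Three questions remain open. We do not know whether Assumption 3 can be dropped; it is not needed for the local Theorem 3.2. We do not know whether the logarithms in (3.4) are necessary. Finally, the randomisations behind Theorem 5.2 may depend on the law of the covariates and censoring times, and it would be useful to have a version in which they do not.

## Appendix A. Some notes on the matrices $A_\omega$

*Proof of Lemma 3.1.* Write $d_k=d_k(\mathcal H)$ and $\Sigma=\int hh'\,\mathrm d\Pi$. For $\lambda>0$, define
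$$
\ell_\lambda(\omega)=\phi_\omega'\Sigma(\Sigma+\lambda)^{-1}\phi_\omega.
$$
This is a ridge leverage score, as in El Alaoui and Mahoney (2015). We first show that
$$
\lambda\int\ell_\lambda^2\,\mathrm dQ\le4D. \tag{A.1}
$$

For $U\subset\Omega$, put $\Sigma_U=\int_U\Sigma^{1/2}\phi_\omega\phi_\omega'\Sigma^{1/2}\,\mathrm dQ$. Then $\Sigma_U\le\Sigma$. Its nonzero eigenvalues are those of the operator $\int(hI_U)(hI_U)'\,\mathrm d\Pi$ on $L_2(Q)$. The functions $hI_U$ can be approximated in $L_2(Q)$ within $d_kQ(U)^{1/2}$ by a space of dimension $k$. Hence the eigenvalues after the $k$ largest sum to at most $d_k^2Q(U)$. It follows that
$$
\int_U\ell_\lambda\,\mathrm dQ=\operatorname{tr}\{(\Sigma+\lambda)^{-1}\Sigma_U\}
\le\operatorname{tr}\{(\Sigma_U+\lambda)^{-1}\Sigma_U\}\le k+\frac{d_k^2Q(U)}\lambda.
$$
For $y>0$, take $U=\{\lambda\ell_\lambda>y\}$ and $k=\#\{j\ge0:2d_j^2>y\}$. Then $2d_k^2\le y$, so the last term is at most half of the left side. Thus
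$$
\int\ell_\lambda\,I\{\lambda\ell_\lambda>y\}\,\mathrm dQ\le2\,\#\{j\ge0:2d_j^2>y\}.
$$
Integrating over $y$ gives (A.1).

Now put $\lambda_l=2^{-l}d_0^2$. All eigenvalues of $\Sigma$ are at most $\lambda_0$. For $0\le l<L$, let $J_l$ be the spectral projection of $\Sigma$ for the interval $(\lambda_{l+1},\lambda_l]$. Define
$$
J=\sum_{l<L}J_l,\qquad F_l=\tfrac12J_l+\sum_{l<j<L}J_j,\qquad A_\omega=\sum_{l<L}J_l\phi_\omega\phi_\omega'F_l.
$$
Adding $A_\omega$ to its adjoint gives (3.1).

The integral $\int\|h-Jh\|^2\,\mathrm d\Pi$ is the sum of the eigenvalues not exceeding $\lambda_L$. This sum is at most $n\lambda_L+d_n^2$. Since $n^2\lambda_L\le d_0^2$ and $nd_n^2\le\sum_{k=1}^nd_k^2$, the first part of (3.2) follows.

By orthogonality,
$$
\|A_\omega Jh\|^2=\sum_{l<L}\|J_l\phi_\omega\|^2(\phi_\omega'F_lh)^2.
$$
In an eigenbasis of $\Sigma$, one sees that
$$
\|J_l\phi_\omega\|^2\le3\ell_{\lambda_l}(\omega),\qquad
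\int(\phi_\omega'F_lh)^2\,\mathrm d\Pi=\phi_\omega'F_l\Sigma F_l\phi_\omega\le2\lambda_l\ell_{\lambda_l}(\omega).
$$
The second part of (3.2) now follows from (A.1).

Finally, $\int b(\omega)J_l\phi_\omega\,(F_lu)(\omega)\,\mathrm dQ$ is the orthogonal projection of the function $b\cdot F_lu$ onto the range of $J_l$. These $L$ ranges are orthogonal, and $\|b\cdot F_lu\|\le\|b\|_\infty\|u\|$. This proves (3.3). $\square$

## Appendix B. A theorem on ideals and proof of Lemma 5.1

We use two classical facts (Gunning and Rossi, 1965, Ch. II, Sections B and D). First, the ring of germs of holomorphic functions at a point is Noetherian. Second, let $u_1,\ldots,u_m$ be holomorphic on a neighbourhood $U$ of that point. Then there are a smaller neighbourhood $U_1$ and a constant $C$ with the following property. Every bounded holomorphic $u$ on $U$ whose germ belongs to the ideal generated by the $u_j$ can be written $u=\sum_ja_ju_j$ on $U_1$, with $\sup_{U_1}|a_j|\le C\sup_U|u|$.

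*Proof of Lemma 5.1.* For bounded $\psi$ with $\int|\psi|\,\mathrm d\nu\le1$, put
$$
u_\psi(\xi,\widetilde\xi)=\int\psi(v)\{\Psi(v,\xi)-\Psi(v,\widetilde\xi)\}\,\mathrm d\nu(v).
$$
These functions are holomorphic and uniformly bounded on a fixed neighbourhood of $\Xi\times\Xi$. At each point of $\Xi\times\Xi$, finitely many of their germs generate the ideal generated by all of them. By the second fact, $\sup_\psi|u_\psi|\le C\max_j|u_{\psi_j}|$ near that point.

Cover $\Xi\times\Xi$ by finitely many such neighbourhoods, and collect the functions $\psi_j$. Since $\sup_\psi|u_\psi(\xi,\widetilde\xi)|=\|\Psi(\cdot,\xi)-\Psi(\cdot,\widetilde\xi)\|_\infty$, the first claim follows.

By Cauchy's estimates, the real part of $\Psi$ is bounded away from zero on a smaller complex neighbourhood of $\Xi$, uniformly in $v$. There $\sqrt\Psi$ is bounded and holomorphic, and the same proof applies. $\square$
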